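\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{remark}{\textit{Remark}}[section]
\newtheorem{lemma}{\textit{Lemma}}[section]
\newtheorem{proposition}{\textit{Proposition}}[section]
\newtheorem{definition}{\textit{Definition}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{On the absence of spurious optimality\\ in tensor decomposition with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a rank-one symmetric tensor by minimizing the entrywise $\ell_1$ error. Josz, Ouyang, Zhang, Lavaei and Sojoudi stated that this problem has no spurious local minima when the data are noiseless. We prove that the property survives outliers that do not reverse signs, for tensors of every order and without any constraint or regularizer. Outliers in adversarial positions may occupy a fraction of every fiber that depends only on their range. Outliers in random positions may occupy almost the whole tensor, provided that overestimates and underestimates each occur at a rate below $1/2$. This rate and the order of the admissible range are optimal, and negative outliers of arbitrarily small size can create spurious local minima. For noiseless data, we also determine exactly when the property survives overparametrization.
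\end{abstract}

\section{Introduction}

The $\ell_1$ norm is used in low-rank recovery because it is expected to ignore outliers. Whether local search can benefit from this depends on the local minima of a nonconvex and nonsmooth function. Fix an order $d\geqslant 2$. For $I=(i_1,\dots,i_d)\in[n]^d$ and $x\in\R^n$, write $x_I:=x_{i_1}\cdots x_{i_d}$. The basic test case is
\[
f_1(x):=\sum_{I\in[n]^d}|x_I-y_I| .
\]
Proposition 1.1 of Josz, Ouyang, Zhang, Lavaei and Sojoudi \cite{josz2018} states that $f_1$ has no spurious local minima, meaning that all its local minima are global. The revised version of that paper points out a gap in the proof, while the absence of spurious \emph{strict} local minima remains established. For $d=2$, Guan and So \cite{guan} and Josz and Lai \cite{joszlai24} show that even second-order stationary points are global minima. Rectangular matrices are treated in \cite{joszlai22}, and the subgradient method in \cite{cai}. We know of no complete proof for $d\geqslant3$.

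These landscape results all assume noiseless data. The closest result with outliers is due to Fattahi and Sojoudi \cite{fattahi}. It concerns matrices and $y>0$, imposes $x\geqslant0$, adds a regularizer, and tolerates a corrupted fraction of order $(\min y_i/\max y_i)^4$. In exchange it allows missing entries and arbitrary outlier values, which our global results do not. Ge, Jin and Zheng \cite{ge} analyze a different objective, and Gong, Lai and Ma \cite{gong} describe the $\ell_1$ objective near the ground truth. Moreover, small perturbations of a benign nonsmooth landscape can create spurious minima \cite{guan,wang26}.

We ask what happens to $f_1$ itself, on all of $\R^n$, when its data are corrupted. Given $y\neq0$ and real numbers $\rho_I$, let
\begin{equation}\label{eq:f}
f(x):=\sum_{I\in[n]^d}|x_I-M_I|,\qquad M_I:=\rho_I\,y_I .
\end{equation}
The entries with $\rho_I\neq1$ are the outliers, and $M$ need not be symmetric. We call $f$ \emph{exact} if its local minima are precisely the solutions of $x^{\otimes d}=y^{\otimes d}$. An exact $f$ has no spurious local minima, and minimizing it removes the outliers. We say that $\rho$ has \emph{range} $\kappa$ if $a\leqslant\rho_I\leqslant b$ for all $I$, where $0<a\leqslant1\leqslant b$ and $\kappa=b/a$. Put
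\[
w_i:=|y_i|/\|y\|_1,\qquad N(x):=\|x\|_1/\|x\|_\infty .
\]
A fiber is obtained by fixing all indices but one, and its $i$th entry is given the weight $w_i$.

\begin{proposition}[Adversarial positions]\label{prop:adv}
Suppose that $\rho$ has range $\kappa$ and that the outliers in each fiber have total weight at most $\alpha$. If $\alpha<1/(3\kappa+1)$, then $f$ is exact.
\end{proposition}

The threshold does not depend on $n$, $d$ or $y$. The case $\alpha=0$ is the statement of \cite{josz2018}, which thereby receives a proof in every order.

Many more outliers are tolerated in random positions. Call a random set $\Omega\subset[n]^d$ \emph{$p$-random} if it contains each $I$ with probability at most $p$, and if its intersections with the distinct orbits of $[n]^d$ under permutation of positions are independent. This covers independent entries as well as symmetric patterns. We assume that
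\begin{equation}\label{eq:support}
\{I:\rho_I>1\}\subset\Omega^+,\qquad \{I:\rho_I<1\}\subset\Omega^-,
\end{equation}
where the two sets may depend on each other in any way.

\begin{proposition}[Random positions]\label{prop:rand}
For every $d\geqslant2$ and $p<1/2$ there exist $c>0$ and $n_0$ with the following property. Let $n\geqslant n_0$, let $y\in\R^n\setminus\{0\}$, and let $\Omega^+,\Omega^-$ be $p$-random. With probability at least $1-1/n$, the function $f$ is exact for every $\rho$ that satisfies \eqref{eq:support} and one of the following conditions:
\begin{enumerate}
\item[(a)] $\rho$ has range $\kappa\leqslant c\,N(y)/(\log n)^{1/(d-1)}$;
\item[(b)] $0\leqslant\rho_I\leqslant n^c$ for all $I$, and $\max_i|y_i|\leqslant n^c\min_i|y_i|$.
\end{enumerate}
\end{proposition}

\begin{remark}
The values of the outliers may be chosen after the positions are revealed. The corrupted fraction can be $2p$, which is arbitrarily close to one. The bound $p<1/2$, the order of the bound in (a), and the lower bound $0$ in (b) are optimal; see Proposition \ref{prop:sharp} and the remark after it.
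\end{remark}

We also extend the noiseless statement in a second direction, by allowing more factors than necessary.

\begin{proposition}[Overparametrization]\label{prop:width}
Let $d\geqslant2$, $r\geqslant1$ and $y\in\R^n$. The function
\[
F(x^1,\dots,x^r):=\sum_{I\in[n]^d}\Big|\sum_{k=1}^r x^k_I-y_I\Big|
\]
has no spurious local minima if and only if $d$ is even, or $r=1$, or none or all of the entries of $y$ vanish.
\end{proposition}

The last condition also governs rank-one rectangular matrices \cite{joszlai22}. Spurious minima of overparametrized tensor least squares are constructed in \cite{wang20}.

Our method for outliers is to regard $|x|/\|x\|_1$ as a probability distribution. The optimality conditions then become statements about sums of $d$ independent random variables. Section \ref{sec:notion} develops this viewpoint, Section \ref{sec:app} derives the three propositions, and Section \ref{sec:conc} lists open questions. Longer proofs are collected in Section \ref{sec:appendix}.

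\section{Notion of sign-consistent data}\label{sec:notion}

Let $\operatorname{Sign}(z)$ be $\{z/|z|\}$ for $z\ne0$ and $[-1,1]$ for $z=0$. We write $z^\pm:=\max(\pm z,0)$.

\begin{definition}
The data in \eqref{eq:f} are sign-consistent if $\rho_I\geqslant0$ for all $I$.
\end{definition}

\begin{definition}
A point $x$ is stationary if there exist $G_I\in\operatorname{Sign}(x_I-M_I)$ such that $\sum_I G_I\nabla x_I=0$.
\end{definition}

Every local minimum is stationary, by Fermat's rule and the sum and chain rules for the Clarke derivative \cite[Section 2.3]{clarke}. Let $\bar G$ be the average of $G$ over all permutations of the $d$ positions. Stationarity reads
\begin{equation}\label{eq:stat}
\sum_{J\in[n]^{d-1}}\bar G_{iJ}\,x_J=0,\qquad i=1,\dots,n .
\end{equation}

By changing the signs of coordinates, we may assume $y\geqslant0$. If $y_i=0$, then multiplying \eqref{eq:stat} by $x_i$ gives $\sum_J|x_ix_J|=0$, so $x_i=0$. Stationary points and local minima thus vanish outside the support of $y$, and they remain stationary points and local minima of the problem restricted to this support. \emph{In all arguments about $f$, we discard the other coordinates and assume $y>0$.}

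Given a stationary point $x\neq0$, define
\[
t_i:=x_i/y_i,\qquad \mu_i:=|x_i|/\|x\|_1 ,
\]
and, on the support of $x$, let $\sigma_i:=x_i/|x_i|$ and $u_i:=\log|t_i|$. Note that $G_I\in\operatorname{Sign}(t_I-\rho_I)$. For a vector $v$, put $v[I]:=v_{i_1}+\dots+v_{i_d}$.

The symbol $\E$ refers to indices drawn independently from $\mu$. The symbols $\PP_i$ and $\E_i$ refer to drawing $J$ from $\mu^{\otimes(d-1)}$ and forming $I$ by inserting $i$ at a uniformly random position. Then
\begin{align}
\E_i\big(G_I\,\sigma_J\big)&=0\quad\text{for every index } i,\label{eq:one}\\
\E\big(G_I\,\sigma_I\,v[I]\big)&=0\quad\text{for every vector } v.\label{eq:test}
\end{align}
The first identity is a rescaling of \eqref{eq:stat}. The second follows by multiplying it by $\mu_i\sigma_iv_i$ and summing over $i$.

The next property explains why no sign constraint is needed. It resembles the Perron--Frobenius theorem and uses no low-rank structure.

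\begin{proposition}[Signs]\label{prop:signs}
Let $M$ be any tensor with nonnegative entries. Every local minimum of $x\mapsto\sum_I|x_I-M_I|$ satisfies $x\geqslant0$, up to replacing $x$ by $-x$ when $d$ is even.
\end{proposition}

\begin{proposition}[Reduction]\label{prop:reduce}
Suppose that the data are sign-consistent and that $w^{\otimes d}(\{\rho=0\})<1/2$. If every nonzero stationary point $x\geqslant0$ equals $y$, then $f$ is exact.
\end{proposition}

The last property compares $\mu$ with $w$. Its proof combines the monotonicity behind the staircase function of \cite{josz2018} with the symmetry of $\bar G$. Symmetry handles the ties that cause the gap in \cite{josz2018}.

\begin{proposition}[Ratios]\label{prop:ratio}
If $\rho$ has range $\kappa$, then every nonzero stationary point $x\geqslant0$ satisfies $x>0$ and $\max_i t_i\leqslant\kappa\min_i t_i$.
\end{proposition}

\section{Application to tensor decomposition}\label{sec:app}

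We need an inequality whose constants do not depend on $d$. Its proof is the classical Fourier argument for $\E|U_1+U_2|\geqslant\E|U_1-U_2|$; see \cite{buja}.

\begin{lemma}\label{lem:sum}
Let $U_1,\dots,U_d$, with $d\geqslant2$, be independent copies of a random variable with finitely many values and mean $\bar u$. Their sum $S$ satisfies $\E|U_1-\bar u|\leqslant\E|S|$ and $\E|U_1|\leqslant2\,\E|S|$.
\end{lemma}
\begin{proof}
The characteristic function $\psi$ of $U_1$ satisfies $\operatorname{Re}\psi^d\leqslant|\psi|^2$. The formula $|z|=\frac2\pi\int_0^\infty(1-\cos\xi z)\xi^{-2}\,d\xi$ therefore gives $\E|S|\geqslant\E|U_1-U_2|$, which is at least $\E|U_1-\bar u|$ by Jensen's inequality. The second claim follows because $|\bar u|\leqslant\E|S|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adv}]
We apply Proposition \ref{prop:reduce}. Let $x\geqslant0$ be a nonzero stationary point and let $\Omega$ be the set of outliers. By Proposition \ref{prop:ratio}, $x>0$ and the outliers in each fiber have $\mu$-measure at most
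\[
\beta:=\frac{\kappa\alpha}{\kappa\alpha+1-\alpha}<\frac14 .
\]
Split $S:=u[I]=\log t_I$ into $S'':=u_{i_d}-\E u$ and $S':=S-S''$. We have $\E|S'|\leqslant\E|S|$ by Jensen's inequality and $\E|S''|\leqslant\E|S|$ by Lemma \ref{lem:sum}. Now $S'$ does not depend on $i_d$, and $S''$ does not depend on $i_1$. Integrating first along the corresponding fibers yields
\[
\E\big(|S|\one_\Omega\big)\leqslant\beta\,\E|S'|+\beta\,\E|S''|\leqslant2\beta\,\E|S| .
\]
Outside $\Omega$ we have $G_IS=|S|$. Hence \eqref{eq:test} gives $0=\E(G_IS)\geqslant(1-4\beta)\E|S|$. Thus $u=0$ and $x=y$.
\end{proof}

We turn to random positions. Fix $q$ with $p<q<1/2$, and set
\[
\gamma:=1-2q,\qquad \eta:=\gamma/(16d^2),\qquad L:=\lfloor\eta^{-2}\rfloor+1 .
\]
Randomness enters only through the following lemma.

\begin{lemma}\label{lem:random}
There exists $C=C(d,p,q)$ such that, with $m_j:=\lceil(C\log n)^{1/j}\rceil$ and $n\geqslant2$, the following holds with probability at least $1-1/n$. For $1\leqslant j\leqslant d-1$ and probability vectors $\nu_1,\dots,\nu_d$, we have $(\nu_1\otimes\dots\otimes\nu_d)(\Omega^\pm)\leqslant q$ whenever
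\begin{enumerate}
\item[(i)] at least $j+1$ of the $\nu_k$ satisfy $\|\nu_k\|_\infty\leqslant1/m_j$, or
\item[(ii)] at least $j$ of the $\nu_k$ equal $w$, and $N(y)\geqslant m_j$.
\end{enumerate}
\end{lemma}

Write $m:=m_{d-1}$. On this event, if $N(x)\geqslant m$, then for each choice of sign
\begin{equation}\label{eq:few}
\#\{i:\PP_i(\Omega^\pm)>q\}<m .
\end{equation}
Indeed, the average of $\PP_i$ over any $m$ indices is a mixture of product measures covered by (i).

The next two lemmas are deterministic, and assume \eqref{eq:support} and the event of Lemma \ref{lem:random}. The first identifies the stationary points that are spread out, with no condition on the values of the outliers. The second replaces Proposition \ref{prop:ratio} when $\rho$ may vanish.

\begin{lemma}\label{lem:spread}
Let $x\neq0$ be a stationary point with fewer than $m$ negative entries. If $N(x)\geqslant Lm$ and $N(y)\geqslant Lm$, then $x=y$.
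\end{lemma}

\begin{lemma}\label{lem:nospike}
There exists $C_1=C_1(d,q)$ with the following property. Suppose that $\rho_I\leqslant K$ for all $I$, that $\max y_i\leqslant K\min y_i$, and that $N(y)\geqslant m_1$. Then every nonzero stationary point $x\geqslant0$ satisfies $N(x)\geqslant n\,(eKm_1)^{-C_1}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:rand}]
Take $q=p/2+1/4$ and work on the event of Lemma \ref{lem:random}. Let $x\geqslant0$ be a nonzero stationary point. Under (a), Proposition \ref{prop:ratio} gives $N(x)\geqslant N(y)/\kappa\geqslant Lm$ if $c$ is small enough. Under (b), we have $N(y)\geqslant n^{1-c}$, and Lemma \ref{lem:nospike} with $K=n^c$ gives $N(x)\geqslant\sqrt n\geqslant Lm$ if $c$ is small and $n_0$ is large. In both cases $N(y)\geqslant Lm$, so $x=y$ by Lemma \ref{lem:spread}. Finally, $w^{\otimes d}(\{\rho=0\})\leqslant q$ by (ii), and Proposition \ref{prop:reduce} applies.
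\end{proof}

The restrictions on the values of the outliers cannot be dropped.

\begin{proposition}[Optimality]\label{prop:sharp}
Fix $d\geqslant2$, $0<p<1/2$ and $0<\delta\leqslant1$. Let $y=(1,\dots,1)$ with $n$ even, and let $\Omega$ contain each $I$ independently with probability $p$. With probability tending to one as $n\to\infty$, there exists $\rho$ of each of the following kinds, equal to $1$ outside $\Omega$, for which $f$ has a spurious strict local minimum:
\begin{enumerate}
\item $-\delta\leqslant\rho_I\leqslant1$ for all $I$;
\item $\rho_I\in\{1,\kappa\}$ for all $I$, where $1<\kappa=O\big(n/(\log n)^{1/(d-1)}\big)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Let $y=(1,\dots,1)$. If more than half of the entries are doubled, then $f((1+\epsilon)y)<f(y)$ for small $\epsilon>0$, so the rate $1/2$ cannot be increased. In Proposition \ref{prop:adv}, the order $1/\kappa$ is optimal for each $d$ (Appendix \ref{app:sharp}).

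For $d=2$, the limit $1/4$ of the threshold as $\kappa\downarrow1$ is also optimal. Split $[n]$ into halves $A$ and $B$. Slightly increase $\alpha n$ entries in each row and column of $A\times A$, and slightly decrease as many in $B\times B$. The derivative of $f$ at $y$ along $\one_A-\one_B$ is then $(1-4\alpha)n^2$.
\end{remark}

When the outliers are unrestricted, Lemma \ref{lem:spread} still locates the spurious solutions. They are either concentrated or imperfectly aligned with the signs of $y$. If $y$ has no zero entries, the next result covers independent additive symmetric noise on any fixed fraction of the entries below one.

\begin{proposition}[Arbitrary outliers]\label{prop:arb}
Let $\Omega^\pm$ be $p$-random and let $N(y)\geqslant Lm$. With probability at least $1-1/n$, for every real $\rho$ satisfying \eqref{eq:support}, every stationary point $x\ne0$ such that
\[
N(x)\geqslant Lm\qquad\text{and}\qquad\Big|\sum_i\operatorname{sgn}(y_i)\,x_i\Big|>(2q)^{1/(d-1)}\|x\|_1
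\]
satisfies $x^{\otimes d}=y^{\otimes d}$.
\end{proposition}
\begin{proof}
Replacing $x$ by $-x$ if necessary when $d$ is even, we have $(\E\sigma)^{d-1}>2q$. Let $x_i<0$. If $\sigma_J=1$ and $I\notin\Omega^-$, then $G_I=-1$. It follows that $G_I\sigma_J\leqslant-\sigma_J+2\cdot\one_{\Omega^-}$ in all cases, and \eqref{eq:one} gives $\PP_i(\Omega^-)>q$. By \eqref{eq:few}, fewer than $m$ entries of $x$ are negative. We conclude with Lemma \ref{lem:spread}.
\end{proof}

Finally, we treat overparametrization. The tool is the classical fact from Markov chains that a positive stochastic matrix contracts the $\ell_1$ norm.

\begin{proof}[Proof of Proposition \ref{prop:width}]
We prove sufficiency here and necessity in Appendix \ref{app:width}. The case $y=0$ follows from homogeneity. Otherwise, normalize so that $y\geqslant0$ and $\sum_iy_i=1$. Let $X=(x^1,\dots,x^r)\in\R^{n\times r}$ be a local minimum, with residual $R:=\sum_k(x^k)^{\otimes d}-y^{\otimes d}$.

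If $y_i=0$, shrinking the $i$th row of $X$ shrinks the entries of $R$ that involve $i$ and leaves the others unchanged. These entries must therefore vanish, and in particular $\sum_k(x^k_i)^d=0$. When $d$ is even or $r=1$, the row is zero and can be deleted. We may thus assume $y>0$.

For $0<\epsilon<1$, the matrix $P:=(1-\epsilon)\mathrm{Id}+\epsilon\,y\one^T$ has positive entries and unit column sums, and so does $P^{\otimes d}$. Since $Py=y$, the residual at $PX$ is $P^{\otimes d}R$. If $R$ had entries of both signs, then $|P^{\otimes d}R|<P^{\otimes d}|R|$ entrywise, so $F(PX)<F(X)$ for every $\epsilon$, which is impossible. Hence $R\geqslant0$ or $R\leqslant0$. Then $F(PX)=F(X)$, and $PX$ is also a local minimum for small $\epsilon$.

Suppose $R\ne0$. All entries of $P^{\otimes d}R$ have the same strict sign. Near $PX$, we therefore have $F=|\sum_ks_k^d-1|$, where $s_k$ is the sum of the entries of the $k$th factor. This function of $s\in\R^r$ has no local minimum with positive value: at such a point its gradient is nonzero unless $s=0$, and at $s=0$ it decreases when $s_1$ increases. Thus $R=0$.
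\end{proof}

\section{Conclusion}\label{sec:conc}

The unconstrained $\ell_1$ formulation of rank-one tensor decomposition stays free of spurious local minima under heavy corruption, in every order, as long as the outliers preserve signs and are not too large. Both restrictions are necessary. We have not determined the best exponent $c$ in Proposition \ref{prop:rand}(b), nor the exact adversarial threshold for given $\kappa$ and $d$. Our results describe the landscape only, and the convergence of specific algorithms on it is a separate question.

\begin{thebibliography}{99}
\bibitem{buja} A. Buja, B. F. Logan, J. A. Reeds, L. A. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. \emph{Ann. Statist.} 22, 1994.
\bibitem{cai} Z. Cai, L. Lai, T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062.
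\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{fattahi} S. Fattahi, S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{ge} R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708.
\bibitem{gong} P. Gong, L. Lai, J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.
\bibitem{guan} J. Guan, A. M.-C. So. $\ell_1$-norm rank-one symmetric matrix factorization has no spurious second-order stationary points. arXiv:2410.05025.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{joszlai22} C. Josz, L. Lai. Nonsmooth rank-one matrix factorization landscape. arXiv:2211.14848.
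\bibitem{joszlai24} C. Josz, L. Lai. Nonsmooth rank-one symmetric matrix factorization landscape. arXiv:2410.17487.
\bibitem{josz2018} C. Josz, Y. Ouyang, R. Y. Zhang, J. Lavaei, S. Sojoudi. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. \emph{NeurIPS}, 2018. Revised version: arXiv:1805.08204.
\bibitem{ledoux} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{wang26} P. Wang, M. D\'iaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
\bibitem{wang20} X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge. Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356.
\end{thebibliography}

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Proposition \ref{prop:signs}}

Let $x\neq0$ be a local minimum and let $s:=\sum_ix_i$. The tensor $H:=1+\bar G$ is nonnegative. Since $M\geqslant0$, it vanishes wherever $x_I<0$. Thus $H_Ix_I\geqslant0$ for all $I$, and multiplying \eqref{eq:stat} by $x_i$ gives
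\[
x_i\,s^{d-1}=\sum_JH_{iJ}\,x_ix_J\geqslant0 .
\]
This proves the claim if $s\neq0$.

Suppose $s=0$. Then $H_Ix_I=0$ for all $I$, so $G_I=-1$ wherever $x_I>0$. Hence $x_I\leqslant M_I$ for all $I$, and $f(x)=\sum_IM_I-s^d=\sum_IM_I$. For $0<\epsilon<1$, we have $(1-\epsilon)^dx_I<M_I$ wherever $x_I\ne0$. Choose $j$ with $x_j\neq0$. For all small $\delta>0$, the point $x':=(1-\epsilon)x+\delta e_j$ has the same support as $x$ and satisfies $x'_I\leqslant M_I$ for all $I$. Therefore $f(x')=\sum_IM_I-\delta^d<f(x)$. Such points come arbitrarily close to $x$, a contradiction.

\subsection{Proof of Proposition \ref{prop:reduce}}

For small $\epsilon>0$,
\[
f(\epsilon y)-f(0)=\epsilon^d\|y\|_1^d\big(2w^{\otimes d}(\{\rho=0\})-1\big)<0 ,
\]
so the origin is not a local minimum. By Proposition \ref{prop:signs} and the hypothesis, every local minimum satisfies $x^{\otimes d}=y^{\otimes d}$. The diagonal terms make $f$ coercive, so a global minimum exists. Its value is $f(y)$, and hence all solutions of $x^{\otimes d}=y^{\otimes d}$ are global minima.

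\subsection{Proof of Proposition \ref{prop:ratio}}

If $x_j=0$, then $\bar G_{jJ}=-1$ for all $J$ because $M>0$. This contradicts \eqref{eq:stat}, so $x>0$. Observe that $\bar G_I=1$ if $t_I>b$, and $\bar G_I=-1$ if $t_I<a$.

Let $t_i$ be the largest ratio and $t_j$ the smallest, and suppose that $t_i>\kappa t_j$. For every $J$, either $t_it_J>b$ or $t_jt_J<a$. So $\bar G_{iJ}=1$ or $\bar G_{jJ}=-1$, and in both cases $\bar G_{iJ}\geqslant\bar G_{jJ}$. Subtracting the equations \eqref{eq:stat} for $i$ and $j$, we obtain
\[
\bar G_{iJ}=\bar G_{jJ}\in\{-1,1\}\qquad\text{for all }J .
\]
As $\bar G$ is symmetric, we can replace $i$ by $j$ one position at a time. Thus $\bar G_{i\cdots i}=\bar G_{j\cdots j}\in\{-1,1\}$.

If this value is $1$, then $t_j^d\geqslant a$, so $t_it_J>\kappa t_j^d\geqslant b$ and $\bar G_{iJ}=1$ for all $J$. If it is $-1$, then $t_i^d\leqslant b$, so $t_jt_J<t_i^d/\kappa\leqslant a$ and $\bar G_{jJ}=-1$ for all $J$. Both conclusions contradict \eqref{eq:stat}.

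\subsection{Proof of Lemma \ref{lem:random}}

Hoeffding's inequality \cite{hoeffding} states that a sum of independent variables with values in $[0,c_k]$ exceeds its mean by $z$ with probability at most $\exp(-2z^2/\sum_kc_k^2)$. Let $\nu$ be a fixed probability measure on $[n]^d$, and group the terms of $\nu(\Omega^\pm)$ by orbits. Then $\sum_kc_k^2\leqslant d!\,\|\nu\|_\infty$, so $\nu(\Omega^\pm)>q$ has probability at most $\exp(-\theta/\|\nu\|_\infty)$, where $\theta:=2(q-p)^2/d!$.

By multilinearity, it suffices to consider extreme points. An unconstrained factor is then a point mass, and a factor bounded by $1/m_j$ is uniform on $m_j$ indices.

For (i), there are at most $2^dn^{dm_j}$ such products. Each satisfies $1/\|\nu\|_\infty=m_j^{j+1}\geqslant Cm_j\log n$. For (ii), there are at most $2^dn^d$ products, and each satisfies $1/\|\nu\|_\infty\geqslant m_j^j\geqslant C\log n$. If $\theta C\geqslant d$, the total probability of failure is at most $4d\,2^dn^{d-\theta C}$. This is at most $1/n$ for large $C$.

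\subsection{Proof of Lemma \ref{lem:spread}}

\emph{Step 1: most of the mass has $u_i=0$.} Let $\tau\geqslant0$ be the least number such that $\mu(|u|>\tau)\leqslant\eta$, and suppose $\tau>0$. Define
\[
v_i:=\max\{-1,\min\{1,u_i/\tau\}\},\qquad V:=v[I],\qquad S:=u[I].
\]
By minimality of $\tau$, we have $\E|v|\geqslant\mu(|u|\geqslant\tau)>\eta$. Let $Z$ be the event that some $x_{i_k}$ is negative, and let $D$ be the event that $V\neq0$ and $SV\leqslant0$. Then
\begin{equation}\label{eq:pointwise}
G_I\sigma_IV\geqslant|V|-2V^+\one_{\Omega^+}-2V^-\one_{\Omega^-}-2|V|\one_D-2|V|\one_Z .
\end{equation}
Indeed, if $V>0$ and $I$ lies outside $\Omega^+$, $D$ and $Z$, then $\sigma_I=1$ and $t_I>1\geqslant\rho_I$, so $G_I=1$. The case $V<0$ is symmetric. We now bound the error terms.

The negative entries of $x$ have $\mu$-measure at most $1/L$, so $\E(|V|\one_Z)\leqslant d^2/L$.

On $D$, some position $k$ has $|u_{i_k}|>\tau$, for otherwise $V=S/\tau$. Moreover $\sum_{l\neq k}|v_{i_l}|\geqslant1$, for otherwise no other term is truncated, and both $S$ and $V$ have the strict sign of $u_{i_k}$. Hence $|V|\leqslant2\sum_{l\ne k}|v_{i_l}|$. Summing over $k$ and using independence, we get $\E(|V|\one_D)\leqslant2d^2\eta\,\E|v|$.

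For the remaining terms, sort the indices by increasing $v_i$, lay the masses $\mu_i$ end to end on $[0,1]$, and cut this interval into $L$ equal parts. This writes $\mu=\frac1L\sum_{\ell=1}^L\nu_\ell$ with probability vectors $\nu_\ell\leqslant L\mu\leqslant1/m$. The oscillations $\omega_\ell$ of $v$ on their supports satisfy $\sum_\ell\omega_\ell\leqslant2$. Under $\nu_{\ell_1}\otimes\dots\otimes\nu_{\ell_d}$, the set $\Omega^\pm$ has measure at most $q$ by Lemma \ref{lem:random}(i), and the maximum of $V^\pm$ exceeds its mean by at most $\sum_k\omega_{\ell_k}$. Averaging over $\ell_1,\dots,\ell_d$ gives
\[
\E\big(V^\pm\one_{\Omega^\pm}\big)\leqslant q\,\E V^\pm+d/L .
\]

Take expectations in \eqref{eq:pointwise}. By \eqref{eq:test} and Lemma \ref{lem:sum},
\[
0\geqslant\gamma\,\E|V|-4d^2\eta\,\E|v|-\frac{4d+2d^2}L\geqslant\frac\gamma4\,\E|v|-\frac{4d^2}L>4d^2\Big(\eta^2-\frac1L\Big)>0 .
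\]
This contradiction shows that $\tau=0$. The set $W:=\{i:t_i\neq1\}$ therefore satisfies $\mu(W)\leqslant\eta+1/L\leqslant2\eta$.

\medskip
\emph{Step 2: $W$ is empty.} Suppose $t_i>1$. If $J$ avoids $W$ and $I\notin\Omega^+$, then $G_I\sigma_J=1$. By \eqref{eq:one}, this event has $\PP_i$-probability at most $1/2$. Hence
\begin{equation}\label{eq:excess}
\PP_i(\Omega^+)\geqslant1/2-2d\eta>q+\gamma/4 .
\end{equation}
If $t_i<1$, the same bound holds for $\Omega^-$. By \eqref{eq:few}, we get $|W|<2m$, so $w(W)\leqslant2/L\leqslant2\eta$.

Outside $W$, the measures $\mu$ and $w$ are proportional, and each has mass at least $1-2\eta$. Their total variation distance is thus at most $2\eta$. Replacing $\mu$ by $w$ in the definition of $\PP_i$ and using Lemma \ref{lem:random}(ii), we find that
\[
\PP_i(\Omega^\pm)\leqslant q+2d\eta<q+\gamma/4\qquad\text{for every } i .
\]
Comparison with \eqref{eq:excess} shows that $W$ is empty.

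\subsection{Proof of Lemma \ref{lem:nospike}}

Put $B:=\log(eKm_1)\geqslant1$ and $\lambda:=\sum_iw_it_i$, so that $\mu_i=w_it_i/\lambda$. Note that $1/(Kn)\leqslant w_i\leqslant K/n$. Implied constants below depend only on $d$ and $q$.

\medskip
\emph{Step 1: a lower bound on $\lambda$.} Draw $i$ from $w$ and then $I$ from $\PP_i$. The event $G_I=-1$ has probability at most $1/2$ by \eqref{eq:one}, and $\Omega^-$ has probability at most $q$ by Lemma \ref{lem:random}(ii). Outside both events, $t_I\geqslant1$. The mean of $t_I$ is at most $\lambda t_{\max}^{d-1}$, and $t_{\max}\leqslant\lambda Kn$. Therefore
\begin{equation}\label{eq:lambda}
\gamma/2\leqslant\lambda\,t_{\max}^{d-1}\leqslant\lambda^d(Kn)^{d-1}.
\end{equation}

\emph{Step 2: $\E|u|=O(B)$.} Let $S:=u[I]$, and partition the support of $x$ into the levels $A_\ell:=\{i:\ell\leqslant u_i<\ell+1\}$, $\ell\in\mathbb Z$. Call a level thick if $|A_\ell|\geqslant eKm_1$, and thin otherwise. Within a level the masses $\mu_i$ differ by a factor of at most $eK$, so $\mu$ conditioned on a thick level is bounded by $1/m_1$.

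On a product of $d$ levels, $S$ varies by at most $d$. If at least two of the levels are thick, Lemma \ref{lem:random}(i) with $j=1$ applies. These products together contribute at most $q\,\E S^-+d$ to $\E(S^-\one_{\Omega^-})$.

For the other products, define $g$ and $h$ by $e^g=\lambda/e$ and $e^h=\lambda n/(e^2K^2m_1)$. Every level satisfies $\mu(A_\ell)\leqslant e^{\ell-g}$, and every thin level satisfies $\mu(A_\ell)\leqslant e^{\ell-h}$. Summing over $\ell$ shows that
\[
\Delta_i:=(g-u_i)^++(h-u_i)^+\one\{i\text{ lies in a thin level}\}
\]
has mean $O(1)$. If at least $d-1$ indices of $I$ lie in thin levels, then $S\geqslant g+(d-1)h-\Delta[I]$. Moreover, $g+(d-1)h\geqslant-O(B)$ by \eqref{eq:lambda}. Altogether,
\[
\E(S^-\one_{\Omega^-})\leqslant q\,\E|S|+O(B).
\]
We have $G_I=1$ when $S>\log K$, and $G_I=-1$ when $S<0$ and $I\notin\Omega^-$. Hence
\[
G_IS\geqslant|S|-2\log K-2S^-\one_{\Omega^-}.
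\]
By \eqref{eq:test}, it follows that $0\geqslant\gamma\,\E|S|-O(B)$. Lemma \ref{lem:sum} then gives $\E|u|=O(B)$.

\medskip
\emph{Step 3: conclusion.} Let $i$ maximize $t_i$. By \eqref{eq:one}, we have $u_i+u[J]\leqslant\log K$ with $\PP_i$-probability at least $1/2$. Markov's inequality yields $u_i\leqslant\log K+2(d-1)\E|u|=O(B)$. By \eqref{eq:lambda},
\[
\frac1{N(x)}=\|\mu\|_\infty\leqslant\frac{Kt_{\max}}{n\lambda}\leqslant\frac{2Kt_{\max}^d}{\gamma n}\leqslant\frac{e^{O(B)}}n .
\]

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

In both constructions we write the points near $x$ as $(x_ie^{v_i})_i$. It suffices to show that the first-order variation of $f$ is positive for all $v\neq0$, and that $f(y)<f(x)$.

\medskip
\emph{First kind.} Split $[n]$ into halves $A$ and $B$. Put $\sigma:=\one_A-\one_B$ and $x:=(\delta/2)^{1/d}\sigma$. Let $P:=\{I\in\Omega:\sigma_I=1\}$, and let $Q$ contain each element of $\{I\in\Omega:\sigma_I=-1\}$ independently with probability $1/2$. Set $\rho_I:=\delta/2$ on $P$, $\rho_I:=-\delta$ on $Q$, and $\rho_I:=1$ elsewhere. For every $z\in\R^n$,
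\begin{equation}\label{eq:expand}
f(z)=\sum_IM_I-\Big(\sum_iz_i\Big)^d+2\sum_I(z_I-M_I)^+ .
\end{equation}
Since $\sum_ix_i=0$, the first-order variation at $x$ is $\delta\,\Gamma(v)$, where
\[
\Gamma(v):=\sum_{I\in P}v[I]^+-\sum_{I\in Q}v[I] .
\]
As $\sum_I\sigma_Iv[I]=0$, the expectation of $\Gamma(v)$ is $\frac p2\sum_{\sigma_I=1}|v[I]|$.

Let $v_A$ and $v_B$ be the averages of $|v_i|$ over $A$ and $B$. By Lemma \ref{lem:sum}, the average of $|v[I]|$ is at least $v_A/2$ over $A^d$, and at least $v_B/2-(d-2)v_A$ over $B^2\times A^{d-2}$. On both sets $\sigma_I=1$. The expectation of $\Gamma(v)$ is therefore at least $c'n^{d-1}\|v\|_1$ for some $c'=c'(d,p)>0$.

We next use the symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{ledoux}. For independent $\{0,1\}$-valued variables $\xi_I$, independent uniform signs $\varepsilon_I$, and a $1$-Lipschitz function $\psi$ with $\psi(0)=0$, they give
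\[
\mathbf E\sup_{\|v\|_1\leqslant1}\Big|\sum_I(\xi_I-\mathbf E\xi_I)\,\psi(v[I])\Big|\leqslant4\,\mathbf E\sup_{\|v\|_1\leqslant1}\Big|\sum_I\varepsilon_Iv[I]\Big| .
\]
The last supremum is attained at a coordinate vector. It is thus a maximum of $n$ Rademacher sums of variance $O(n^{d-1})$, in absolute value, and its expectation is $O(\sqrt{n^{d-1}\log n})=o(n^{d-1})$. Apply this to both sums in $\Gamma$. With probability tending to one, $\Gamma(v)>0$ for all $v\ne0$.

Finally, with probability tending to one, $f(y)=n^d-\sum_IM_I\leqslant|P|+2|Q|=(p+o(1))n^d$. By \eqref{eq:expand}, $f(x)\geqslant n^d-f(y)$. Hence $f(y)<f(x)$.

\medskip
\emph{Second kind.} Let $A\subset[n]$ have size $k$, where $1\leqslant k<n$, and let $\kappa:=4d^2n/k$. Set $\rho_I:=\kappa$ on $A^d$ and $\rho_I:=1$ elsewhere. Let $x_i:=\kappa^{1/d}$ on $A$ and $x_i:=\kappa^{1/d-1}$ outside $A$. Then $\mu([n]\setminus A)\leqslant1/(4d^2)$.

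Let $D$ be the event that at least two indices of $I$ lie outside $A$. We have $x_I=M_I$ outside $D$, and $x_I\leqslant1/\kappa<M_I$ on $D$. With $V:=v[I]$, the first-order variation divided by $\|x\|_1^d$ is therefore at least $\E|V|-2\E(|V|\one_D)$. On $D$, for every position, some other position holds an index outside $A$. By independence and Lemma \ref{lem:sum},
\[
\E|V|-2\E(|V|\one_D)\geqslant\Big(\frac12-\frac{2d(d-1)}{4d^2}\Big)\E|v|=\frac{\E|v|}{2d}>0 .
\]
Moreover, $f(y)\leqslant4d^2nk^{d-1}$ and $f(x)\geqslant(n-k)^d/2$. So $x$ is spurious once $k/n$ is small enough in terms of $d$. The outliers in each fiber have weight at most $k/n=4d^2/\kappa$, which shows that the order $1/\kappa$ in Proposition \ref{prop:adv} is optimal.

It remains to find $A$ with $A^d\subset\Omega$ and
\[
k:=\Big\lfloor\Big(\frac{\log n}{2d\log(1/p)}\Big)^{1/(d-1)}\Big\rfloor .
\]
Take $k$ disjoint groups of $\lfloor n/k\rfloor$ indices, and add one index from each group in turn. A candidate is admissible if the new tuples it creates, at most $dk^{d-1}$ in number, all lie in $\Omega$. This has probability at least $p^{dk^{d-1}}\geqslant n^{-1/2}$, independently over candidates and of the earlier steps. The procedure fails with probability at most $k\exp(-\lfloor n/k\rfloor n^{-1/2})$, which tends to zero.

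\subsection{Proof of necessity in Proposition \ref{prop:width}}\label{app:width}

Let $d\geqslant3$ be odd, let $r\geqslant2$, and suppose that $y\neq0$ and $y_1=0$. Take $x^1=-(r-1)^{1/d}e_1$ and $x^2=\dots=x^r=e_1$. At this point $F=\|y\|_1^d>0=\min F$. We show that it is a local minimum.

A nearby point can be written as $x^k=c_k(1,\xi_k)$, where $\xi_k\in\R^{n-1}$ satisfies $\|\xi_k\|_2\leqslant\epsilon\leqslant1$. With $\lambda_k:=c_k^d$, we have $\lambda_k>0$ for $k\geqslant2$. Define
\[
T_j:=\sum_{k=1}^r\lambda_k\,\xi_k^{\otimes j},\qquad \Lambda:=|T_0|+\|T_1\|_1+\|T_2\|_1 ,
\]
where the norms are entrywise. The entries of $\sum_k(x^k)^{\otimes d}$ with exactly $j$ indices different from $1$ are those of $T_j$. For $j<d$, the corresponding entries of $y^{\otimes d}$ vanish. Hence
\[
F\geqslant\|y\|_1^d+\Lambda-\|T_d\|_1 .
\]
Next,
\[
\sum_{k\geqslant2}\lambda_k\|\xi_k-\xi_1\|_2^2=\operatorname{trace}T_2-2\langle T_1,\xi_1\rangle+T_0\|\xi_1\|_2^2=O(\Lambda),
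\]
with constants depending only on $n$ and $d$. Expanding $\xi\mapsto\xi^{\otimes d}$ to first order at $\xi_1$, we obtain
\[
\|T_d\|_1=O\Big(\epsilon^d|T_0|+\epsilon^{d-1}\|T_1-T_0\xi_1\|_2+\epsilon^{d-2}\sum_{k\geqslant2}\lambda_k\|\xi_k-\xi_1\|_2^2\Big)=O(\epsilon\Lambda).
\]
For small $\epsilon$, this gives $F\geqslant\|y\|_1^d$, so the point is a spurious local minimum.

\end{document}
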